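\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\par\noindent{\bf Proof:\ }}{\hfill$\Box$\par\medskip}

\title{A Short Proof of Connectivity of Sublevel Sets in Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short, self-contained proof is given of Nguyen's theorem that the training loss of a
pyramidal network has connected sublevel sets once the first hidden layer has $N+1$ neurons,
where $N$ is the sample size. One exchange lemma handles every layer: it applies to the wide
layer directly, and to the pyramidal layers after transposition.
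\end{abstract}

\section{Introduction}
Connectivity in neural network loss landscapes has been approached through
descent paths to a global minimum \cite{Venturi2019},
paths between permuted solutions \cite{Draxler2018,Simsek2021},
fibers of linear networks \cite{Trager2020},
and sublevel sets \cite{Freeman2017,Nguyen2019,Nguyen2021}.
This paper simplifies the proof of the main theorem of Nguyen \cite{Nguyen2021}.

That theorem concerns networks whose first hidden layer has more neurons than there are
samples, and whose later layers strictly decrease in width. Its proof has three stages:
\begin{enumerate}
  \item Two given points are deformed until their first-layer features have full rank.
  \item Their first layers are made equal, one neuron at a time.
  \item The remaining layers are joined by a separate theorem on linearly independent data
  \cite[Theorem 3.2]{Nguyen2019}.
\end{enumerate}
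Most of the work lies behind the third stage. There one deforms the later weight matrices to
full rank, inverts the network by a recursion of pseudo-inverses, deforms both points into the
image of this inverse, and invokes the connectivity of full-rank rectangular matrices
\cite{Evard1994}. The exposition of this stage in \cite{Golikov2020} takes the same route,
and we know of no other proof of the theorem.

\paragraph{Main Contribution.}
We remove the first and third stages. The first disappears when the neurons are moved to a
fixed basis instead of to the neurons of the other point. The third disappears because the two
width conditions are transposes of each other. In a product $FW$ of features and weights, a
wide layer has too many columns of $F$ for them to be independent, and a pyramidal layer has
too many rows of $W$. One lemma therefore covers both, and its conclusion is preserved under
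composition of layers. The proof uses only elementary linear algebra and continuity, and relies
on no cited result.

Several ingredients are borrowed. The exchange procedure in Lemma~\ref{lem:exchange}, a
continuous form of Steinitz exchange, is adapted from the second stage of \cite{Nguyen2021};
related uses of a spare neuron appear in \cite{Draxler2018,Simsek2021,Venturi2019}.
Lemma~\ref{lem:span} is essentially \cite[Lemma 4.4]{Nguyen2019}. A right inverse is combined
with connected fibers in \cite[Lemma 3.3]{Nguyen2019}, for the first layer alone and with the
later weights of full rank. For linear networks, induction on depth is used in
\cite{Freeman2017}, and the components of the fibers of matrix multiplication are determined in
\cite[Theorem 5]{Trager2020}. What we add is the observation that the exchange procedure,
transposed and composed, proves the entire theorem.

\paragraph{Preliminaries.}
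We use the setting of \cite{Nguyen2021}. Fix a depth $L\geq 2$, positive widths
$n_0,\ldots,n_L$, inputs $X\in\RR^{N\times n_0}$ and targets $Y\in\RR^{N\times n_L}$.
The parameters are $\theta=(W_l,b_l)_{l=1}^L$, with $W_l\in\RR^{n_{l-1}\times n_l}$ and
$b_l\in\RR^{n_l}$. With $\sigma:\RR\to\RR$ acting entrywise, put
\[
  F_0=X,\qquad
  F_l=\sigma(F_{l-1}W_l+\ones_Nb_l^T)\quad(1\leq l<L),\qquad
  F_L=F_{L-1}W_L .
\]
(The proof works equally well if the unused bias $b_L$ is added to the output or dropped from
$\theta$.) The loss is $\Phi(\theta)=\Psi(F_L(\theta),Y)$, where $\Psi(\cdot,Y)$ is convex.
The activation is subject to two conditions.

\begin{assumption}\label{ass:homeo}
  The function $\sigma$ is a strictly monotonic map of $\RR$ onto $\RR$.
\end{assumption}
\begin{assumption}\label{ass:shifts}
  No identity $\sigma(x)=\sum_{i=1}^p\lambda_i\sigma(x-a_i)$ holds on $\RR$ with non-zero
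  $\lambda_i$ and distinct non-zero $a_i$.
\end{assumption}

A monotonic surjection has no jumps, so Assumption~\ref{ass:homeo} makes $\sigma$ a
homeomorphism. The sublevel and level sets of $\Phi$ are $\{\Phi\leq\alpha\}$ and
$\{\Phi=\alpha\}$ for $\alpha\in\RR$. A fiber of a map is the preimage of a point. As in
\cite{Nguyen2021}, connected always means path-connected.

\section{Some Auxiliary Results}
Call a map between Euclidean spaces \emph{good} if it has a continuous right inverse and all
its fibers are connected. Homeomorphisms and linear surjections are good.

\begin{lemma}\label{lem:good}
  Let $f$ be good.
  \begin{enumerate}
    \item If $C$ is connected, then so is $f^{-1}(C)$.
    \item The map $f\times\id$ is good, and so is $h\circ f$ for any good map $h$ on the target
    of $f$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $s$ be a continuous right inverse of $f$. Each $x\in f^{-1}(C)$ is joined within its
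  fiber to $s(f(x))$, which lies in the connected subset $s(C)$ of $f^{-1}(C)$. This proves
  the first statement. The map $f\times\id$ has right inverse $s\times\id$ and fibers
  $f^{-1}(z)\times\{y\}$. For $h\circ f$, compose the right inverses, and note that the fibers
  $f^{-1}(h^{-1}(z))$ are connected by the first statement.
\end{proof}

\begin{lemma}\label{lem:exchange}
  Let $g:\RR^d\to\RR^m$ be a continuous map whose image spans $\RR^m$, and let $n>m$. Then
  \[
    \mu:(\RR^d)^n\times(\RR^p)^n\to\RR^{m\times p},\qquad
    \mu(u,v)=\sum_{j=1}^n g(u_j)\,v_j^T,
  \]
  is good, and its fibers are unbounded.
\end{lemma}
\begin{proof}
  Choose $a_1,\ldots,a_m$ so that $G=[g(a_1),\ldots,g(a_m)]$ is invertible. For
  $Z\in\RR^{m\times p}$, let $S_Z$ be the subset of $\mu^{-1}(Z)$ on which $u_j=a_j$ for all
  $j\leq m$. Given these values, the equation $\mu(u,v)=Z$ reads
  \[
    [v_1,\ldots,v_m]^T=G^{-1}\Big(Z-\sum_{j>m}g(u_j)\,v_j^T\Big).
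  \]
  Thus $S_Z$ is the graph of a continuous function of the free variables $(u_j,v_j)_{j>m}$, so
  it is connected and unbounded. Setting these variables to zero gives a continuous right
  inverse of $\mu$. It remains to join any $(u,v)\in\mu^{-1}(Z)$ to $S_Z$ within the fiber.

  Call $j$ \emph{redundant} if $g(u_j)=\sum_{i\neq j}c_i\,g(u_i)$ for some scalars $c_i$.
  In that case $\mu$ is constant along
  \[
    v_j(t)=(1-t)\,v_j,\qquad v_i(t)=v_i+t\,c_i\,v_j\quad(i\neq j),\qquad 0\leq t\leq 1 .
  \]
  At $t=1$ the $j$-th term of $\mu$ vanishes whatever $u_j$ is. So if $j$ is redundant, we can
  move $u_j$ to any value without leaving the fiber or changing any other $u_i$.

  Suppose that $k\leq m$ and that $u_i=a_i$ for all $i<k$. Since $n>m$, some $g(u_j)$ lies in
  the span of its predecessors, so $j$ is redundant. Here $j\geq k$, because
  $g(a_1),\ldots,g(a_{k-1})$ are independent. If $j>k$, move $u_j$ to the value $u_k$.
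  In either case $k$ is now redundant, and we move $u_k$ to $a_k$. Doing this for
  $k=1,\ldots,m$ brings us to $S_Z$.
\end{proof}

\begin{lemma}\label{lem:span}
  Under Assumptions~\ref{ass:homeo} and~\ref{ass:shifts}, if the rows of $X$ are distinct, then
  the vectors $\sigma(Xw+b\ones_N)$, with $w\in\RR^{n_0}$ and $b\in\RR$, span $\RR^N$.
\end{lemma}
\begin{proof}
  By avoiding finitely many hyperplanes, choose $w$ so that $t=Xw$ has distinct entries. If the
  lemma fails, some $c\neq 0$ satisfies $\sum_i c_i\,\sigma(t_i+b)=0$ for all $b$. Pick $k$
  with $c_k\neq 0$ and substitute $b=x-t_k$ to get
  \[
    \sigma(x)=\sum_{i\neq k,\ c_i\neq 0}\Big(-\frac{c_i}{c_k}\Big)\,
    \sigma\big(x-(t_k-t_i)\big)\qquad\text{for all }x\in\RR .
  \]
  The sum is non-empty because $\sigma\not\equiv 0$. This contradicts
  Assumption~\ref{ass:shifts}.
\end{proof}

\section{Sufficiency of Width $N+1$ at Any Depth}
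We can now prove \cite[Theorem 3.1]{Nguyen2021}, for arbitrary training data.

\begin{theorem}\label{thm:main}
  Under Assumptions~\ref{ass:homeo} and~\ref{ass:shifts}, if $n_1\geq N+1$ and
  $n_2>\cdots>n_L$, then all sublevel sets of $\Phi$ are connected, and no level set of $\Phi$
  has a non-empty bounded connected component.
\end{theorem}
\begin{proof}
  We may assume that the rows of $X$ are distinct. Indeed, $F_L$ is a fixed linear function of
  the outputs on the distinct rows, so the loss is convex in those outputs, and discarding
  repeated rows only lowers $N$.

  Regard $F_l$ as a function of $\theta_l=(W_k,b_k)_{k\leq l}$, and $P_l=F_{l-1}W_l$ as a
  function of $(\theta_{l-1},W_l)$, both with target $\RR^{N\times n_l}$. Using
  Lemma~\ref{lem:good}(2), we show in turn that $P_2,F_2,P_3,F_3,\ldots,P_L,F_L$ are good.

  \emph{The map $P_2$ is good.} Let $u_j$ consist of the incoming weights and the bias of the
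  $j$-th neuron of the first layer, and let $v_j^T$ be the $j$-th row of $W_2$. Then $P_2$ is
  the map of Lemma~\ref{lem:exchange} with $g(w,b)=\sigma(Xw+b\ones_N)$ and $n=n_1>N=m$.
  The spanning hypothesis is Lemma~\ref{lem:span}.

  \emph{If $P_l$ is good, so is $F_l$.} For $l<L$, the map $F_l$ is $P_l\times\id$ followed by
  the linear surjection $(Z,b)\mapsto Z+\ones_Nb^T$ and the entrywise homeomorphism $\sigma$.
  For $l=L$, it is $P_L\times\id$ followed by the linear surjection $(Z,b)\mapsto Z$.

  \emph{If $F_l$ is good and $2\leq l<L$, so is $P_{l+1}$.} This map is $F_l\times\id$ followed
  by the product $(F,W)\mapsto FW$ on $\RR^{N\times n_l}\times\RR^{n_l\times n_{l+1}}$.
  Write $u_j^T$ for the rows of $W$ and $v_j$ for the columns of $F$. Then
  \[
    (FW)^T=\sum_{j=1}^{n_l}u_j\,v_j^T ,
  \]
  so the product is good by Lemma~\ref{lem:exchange} with $g=\id$ and $n=n_l>n_{l+1}=m$.

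  Hence $F_L$ is good. The set $\{\Phi\leq\alpha\}$ is the preimage under $F_L$ of the convex
  set $\{Z:\Psi(Z,Y)\leq\alpha\}$, so it is connected by Lemma~\ref{lem:good}(1).

  Finally, $\Phi$ depends on $(W_1,b_1,W_2)$ only through $P_2$. Given any $\theta$, let this
  triple range over its fiber under $P_2$, keeping the other parameters fixed. By
  Lemma~\ref{lem:exchange}, this gives a connected unbounded set that contains $\theta$ and on
  which $\Phi$ is constant.
\end{proof}

\section{Necessity of the Width Conditions}
The inequality $n>m$ in Lemma~\ref{lem:exchange} cannot be weakened to $n\geq m$: for
$n=m=d=p=1$ and $g=\id$, the fiber over $1$ is the hyperbola $uv=1$. Likewise, width $N$ does
not suffice in Theorem~\ref{thm:main}, as shown for two layers in
\cite[Theorem 4.1]{Nguyen2021}.

The pyramidal condition, however, can be relaxed. It was used only to show that
$(F,W)\mapsto FW$ is good. When $n_l>N$, this also follows from Lemma~\ref{lem:exchange}
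without transposing: take $g=\id$ on $\RR^N$, with $u_j$ the columns of $F$ and $v_j^T$ the
rows of $W$. The same proof therefore gives Theorem~\ref{thm:main} whenever
\[
  n_1>N\qquad\text{and}\qquad n_l>\min\{N,n_{l+1}\}\quad\text{for }2\leq l<L .
\]
This includes networks in which every hidden layer has width $N+1$.

\end{document}
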